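\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\E{{\bf E}}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\db{\bar d}
\def\lcs{\operatorname{lcs}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Clustering processes up to isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider clustering of time series when every sample records an ergodic source through its own unknown lossless encoding. Two samples belong together exactly when they record the same source, that is, when their distributions are isomorphic. Apart from entropy, no isomorphism invariant of a general ergodic process can be estimated from a sample. We show that clustering is nevertheless possible. Let the sources be drawn from any prior that gives no mass to $\db$-separable sets. Given the number of clusters and unlabelled recordings from the same population, a polynomial-time algorithm is strongly consistent for almost all sources, all encodings and arbitrary dependence between the samples. This covers rotations, interval exchanges and a family of $K$-processes of equal entropy. For an arbitrary prior we determine exactly when consistent clustering is possible, in terms of two conditions. If the number of clusters is known, it is necessary and sufficient that at least one of them holds. If it is unknown, it is necessary and sufficient that both hold.
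\end{abstract}

\section{Introduction}
Every clustering method rests on a decision about which differences between objects to ignore. For time series, Ryabko \cite{R10} proposed to ignore just those that are due to chance, so that two samples belong together when they have the same distribution. He showed that this target can be reached for all stationary ergodic processes if the number $k$ of clusters is given. If $k$ is not given it cannot be reached in general \cite{R10b}. Later work treats online clustering \cite{KRMP}, piecewise stationary processes \cite{KR}, clustering by covariance \cite{PRZ}, and clustering by dependence between simultaneous recordings \cite{R17}.

Clustering by distribution presumes that all samples were recorded in the same way. One system measured by two instruments gives two distributions, which need not look at all alike. In this work we ask whether samples can be grouped by the system behind them, whatever the instruments. Each sample is produced from one of $k$ ergodic {\em sources} by its own {\em encoding}. An encoding is any measurable map that commutes with time shifts and loses no information. It may be discontinuous and have infinite memory. The task is thus to cluster processes up to isomorphism, in the sense of ergodic theory.

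What is known suggests that this cannot be done. Ornstein and Weiss \cite{OW07} proved that an isomorphism invariant which can be consistently estimated for all finite-valued aperiodic ergodic processes is a function of entropy. Gutman and Hochman \cite{GH} showed that small classes are no better. For instance, an invariant that can be estimated for all irrational rotations takes one and the same value at almost all angles. So one cannot compute invariant features of each sample and then compare them. Moreover, the isomorphism relation is not even Borel \cite{FRW}.

Our starting point is that two samples can be compared without estimating any invariant of either. One can look for a process that can be computed from both. Unrelated sources may share a great deal; any two sources of positive entropy have a common i.i.d.\ factor. However, whatever two {\em independently drawn} sources share can also be reproduced, to any accuracy, from other members of the population. A shared process that the rest of the population cannot reproduce is therefore evidence of a common source. This evidence is one-sided, and knowing $k$ is what makes it sufficient.

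Accordingly, we let the sources be drawn from a prior $\Pi$. An algorithm must be consistent for almost all sources and for {\em all} encodings. Were the encodings also drawn from a known prior, consistency would follow from Doob's martingale argument \cite{Doob}. Here they may be chosen by an adversary who knows both the sources and the algorithm, as in the impossibility proofs of \cite{OW07,GH}.

Theorem~\ref{th:main} shows that clustering with known $k$ is possible for every {\em diffuse} prior, meaning one that gives no mass to sets that are separable in Ornstein's $\db$ distance. The algorithm is single linkage with an explicit similarity. It depends on $\Pi$ only through a library of unlabelled recordings and two slowly growing parameters. No mixing is assumed, and the samples may depend on each other in any way. Examples include random rotations and interval exchanges. They also include a family of $K$-processes that differ neither in entropy nor in spectrum.

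We then settle the problem for every prior. An adversary can try to make one source look like two, or two sources look like one. Each attack is ruled out by a condition on $\Pi$. Clustering with known $k$ is possible if and only if at least one of the two conditions holds (Theorem~\ref{th:known}). With unknown $k$ it is possible if and only if both hold (Theorem~\ref{th:unknown}). All four combinations occur.

Several tools are borrowed. Weighted sums of empirical distances are used as in \cite{R10}, and estimation of $\db$ from empirical blocks goes back to \cite{OW90}. Our lower bounds use the idea of \cite{OW07,GH} of imitating one process by another on a Rokhlin tower. Lemma~\ref{th:cont} is an approximate, several-sample counterpart of the main theorem of \cite{GH}.

\section{Preliminaries}
A {\em process} is a stationary ergodic probability measure on $\R^\Z$. A {\em source} $X$ is an ergodic invertible measure-preserving transformation $T$ of a non-atomic standard probability space $(X,\mu)$. Isomorphic transformations count as the same source. An {\em observation} of $X$ is a measurable $f:X\to\R$. It produces the process $X_f$, the law of $(f\circ T^t)_{t\in\Z}$. The observation is an {\em encoding} if the functions $f\circ T^t$ generate the sigma-algebra of $X$. We apply both words to the process $X_f$ as well. An aperiodic process $\rho$ is an encoding of exactly one source, denoted $[\rho]$. We put $w_i=2^{-i}$, $a^+=\max(a,0)$ and $c(a,b)=\min(|a-b|,1)$.

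\begin{definition}[$\db$ distance]
For two distributions on $\R^l$, let $\db_l$ be the minimum of $\E\frac1l\sum_{t=1}^l c(x_t,y_t)$ over their couplings. For processes, $\db_l$ refers to the $l$-dimensional marginals, and $\db(\rho,\sigma)$ is the infimum of $\E c(x_0,y_0)$ over all joinings (stationary couplings) of $\rho$ and $\sigma$.
\end{definition}

We use the following standard facts \cite{GNS}. The metric $\db_l$ metrizes weak convergence on $\R^l$. For processes, $l\db_l$ is superadditive in $l$, and $\db=\lim_l\db_l=\sup_l\db_l$. The infimum in the definition of $\db$ is attained at an ergodic joining.

A {\em code} is a bounded Lipschitz function $\phi:\R^{2r+1}\to\R$. Sliding it along a sample $\x$ gives a sample $\phi\x$, shorter by $2r$ symbols. In the same way it turns a process $\rho$ into a process $\phi\rho$, and $\db(\phi\rho,\phi\sigma)\le C_\phi\db(\rho,\sigma)$ for a constant $C_\phi$. Fix a list of codes $\phi_1,\phi_2,\dots$ that approximates every continuous function on every $\R^{2r+1}$ uniformly on compact sets. Clipped piecewise linear functions with rational coefficients will do. Then
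\begin{equation}\label{eq:dense}
\inf_i\E_\rho\, c(f,\phi_i)=0\quad\text{for every process $\rho$ and measurable $f:\R^\Z\to\R$.}
\end{equation}
In particular, the processes $\phi_i\rho$ are $\db$-dense among the observations of $[\rho]$.

\begin{definition}[convergence of sources]
For a process $\sigma$ and a source $Y=[\rho]$ let
$$
\delta(\sigma,Y)=\inf_g\db(\sigma,Y_g)=\inf_i\db(\sigma,\phi_i\rho),\qquad
U_\epsilon(\sigma)=\{Y:\delta(\sigma,Y)<\epsilon\},
$$
where $g$ ranges over the observations of $Y$. We write $Y_t\to X$ if $\delta(\sigma,Y_t)\to0$ for every observation $\sigma$ of $X$. Tuples converge coordinatewise.
\end{definition}

Thus $\delta(\sigma,Y)$ is the error with which $Y$ can reproduce $\sigma$. If $\sigma$ is an observation of $[\rho]$, then every $U_\epsilon(\sigma)$ contains some $U_\eta(\rho)$: take $\phi$ with $\db(\sigma,\phi\rho)<\epsilon/2$ and $\eta=\epsilon/(2C_\phi)$. So it suffices to check convergence on one encoding of $X$. Limits need not be unique. If $X$ is a factor of $Y$, then the constant sequence $Y$ converges to $X$.

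Two sources are {\em disjoint} if their only joining is the product \cite{Fur}. Ergodic group rotations with no common eigenvalue other than 1 are disjoint. If $X$ and $Y$ are disjoint and $\sigma$ is an observation of $X$, then
\begin{equation}\label{eq:disj}
\delta(\sigma,Y)\ge\nu_0(\sigma):=\inf_{a\in\R}\E_\sigma c(x_0,a),
\end{equation}
and $\nu_0(\sigma)>0$ unless $\sigma$ is constant.

A {\em prior} $\Pi$ is a Borel probability measure on the set of aperiodic processes, with the weak topology. A set of sources is measured by the set of their encodings. All measures are completed, so that analytic sets, the isomorphism relation among them, are measurable. A source of positive measure is called an {\em atom}.

We need a diagonal argument twice. Suppose that $\xi^i_{m,n}\to\xi^i_m$ a.s.\ as $n\to\infty$, for all $i,m\in\N$. Choose $n_m\ge m^2$ such that, with probability at least $1-2^{-m}$, we have $|\xi^i_{m,n}-\xi^i_m|\le1/m$ for all $i\le m$ and $n\ge n_m$. Say that $m_n\to\infty$ grows {\em slowly enough} if $n_{m_n}\le n$ for large $n$. For such a sequence the Borel--Cantelli lemma gives
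\begin{equation}\label{eq:slow}
\xi^i_{m_n,n}-\xi^i_{m_n}\to0\quad\text{a.s., for every $i$.}
\end{equation}

Fix block lengths $l_n\to\infty$ with $l_n=o(n)$. For a sample $\x$ of length $n$, or a coded version of one, let $P_\x$ be the empirical distribution of its overlapping blocks of length $l_n$. Our empirical distances are
$$
\hat d(\x,\y)=\db_{l_n}(P_\x,P_\y),\qquad \hat d(\x,\sigma)=\db_{l_n}(P_\x,\sigma),
$$
with the value 0 if a sample is too short to contain a block. Adding or deleting a bounded number of symbols at the ends of a sample changes them by $O(1/n)$, which we ignore. If $\x^f,\x^g$ are samples of observations $f,g$ along the same orbit, then coupling the blocks that start at the same time gives
\begin{equation}\label{eq:orbit}
\hat d(\x^f,\x^g)\le\frac1{n-l_n+1}\sum_{t=1}^n c(x^f_t,x^g_t)\to\E c(f,g)\quad\text{a.s.}
\end{equation}
Call a source {\em regular} if, for each of its observations $\sigma$, a sample $\x$ from $\sigma$ satisfies $\hat d(\x,\sigma)\to0$ a.s.

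\begin{lemma}[$\hat d$ is consistent]\label{th:dd}
For every prior, if $l_n$ grows slowly enough then almost every source is regular. If $\x,\y$ are samples from observations $\sigma,\tau$ of regular sources, with any joint distribution, then $\hat d(\x,\y)\to\db(\sigma,\tau)$ a.s.
\end{lemma}
\begin{proof}
We choose $l_n$ for countably many observations and reach the others by approximation. Draw $\rho$ from $\Pi$ and $\x$ from $\rho$. For fixed $i$ and $l$, the empirical $l$-block distribution of $\phi_i\x$ tends to that of $\phi_i\rho$ in $\db_l$, by the ergodic theorem. By (\ref{eq:slow}) and Fubini's theorem, almost every $\rho$ satisfies $\hat d(\phi_i\x,\phi_i\rho)\to0$ a.s.\ for all $i$.

Take such a $\rho$ and an observation $f$ of $X=[\rho]$. By (\ref{eq:orbit}) and the triangle inequality, $\limsup_n\hat d(\x^f,X_f)\le2\E_\rho c(f,\phi_i)$ a.s.\ for every $i$. So $X$ is regular by (\ref{eq:dense}). The last statement follows from the triangle inequality and $\db_{l_n}\to\db$.
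\end{proof}

\section{Main results}
Let $X_1,\dots,X_k$ be distinct sources, and let $I=\{I_1,\dots,I_k\}$ be a partition of $\{1..N\}$ into non-empty sets, the {\em target}. For $i\in I_j$, the sample $\x_i$ is drawn from some encoding of $X_j$. Each sample has its own encoding. We cut all samples to the length $n$ of the shortest one. An algorithm maps $\x_1,\dots,\x_N$ measurably to a partition of $\{1..N\}$.

\begin{definition}[consistency]
An algorithm is {\em strongly consistent at} $(X_1,\dots,X_k)$ if, for every target $I$, all encodings and every joint distribution of the samples, it a.s.\ outputs $I$ for all large $n$. It is {\em weakly consistent at} this tuple if, for every target $I$ and all encodings, the probability that it outputs $I$ on independent samples tends to 1. It is strongly (weakly) consistent {\em for $\Pi$} if it is so at $\Pi^k$-almost every tuple of distinct sources.
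\end{definition}

The exceptional set of sources is not allowed to depend on the encodings.

\subsection{Known number of clusters}
\begin{definition}[diffuse prior]
A prior is {\em diffuse} if the $\db$-closure of every countable set of processes has measure 0.
\end{definition}

The observations of a single system form a $\db$-separable set. Conversely, every $\db$-separable set of processes with values in a fixed compact set consists of factors of a single ergodic system \cite{Austin}. For such processes, then, a prior is diffuse exactly when no one system can simulate a positive fraction of the population. We do not use this description below.

The algorithm has access to a {\em library} $\z_1,\z_2,\dots$. Here $\z_j$ is a path of a process $\zeta_j$ drawn from $\Pi$, independently for different $j$. The library carries no labels, and only the first $n$ symbols of its first $m_n$ paths are used. Define the {\em novelty} of a process, and its estimate, by
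$$
\nu(\sigma)=\inf_j\delta(\sigma,[\zeta_j])=\inf_{i,j}\db(\sigma,\phi_i\zeta_j),\qquad
\hat\nu(\x)=\min_{i,j\le m_n}\hat d(\x,\phi_i\z_j).
$$
The {\em similarity} of two samples is
\begin{equation}\label{eq:sim}
\hat s(\x,\y)=\sum_{i,j\le m_n}w_iw_j\big(\hat\nu(\phi_i\x)-\hat d(\phi_i\x,\phi_j\y)\big)^+.
\end{equation}
It is positive when some process computed from $\x$ is reproduced better from $\y$ than from anything in the library.

\begin{algorithm}
\caption{Clustering up to isomorphism, $k$ given}
\label{alg:1}
\begin{algorithmic}
\STATE INPUT: $k$, samples $\x_1,\dots,\x_N$, a library, parameters $l_n,m_n$.
\STATE Compute $\hat s(\x_i,\x_j)$ for all $i<j$. Put each sample in its own cluster.
\WHILE{there are more than $k$ clusters}
\STATE Find $i<j$ in different clusters with the largest $\hat s(\x_i,\x_j)$.
\STATE Merge their clusters.
\ENDWHILE
\STATE OUTPUT: the $k$ clusters.
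\end{algorithmic}
\end{algorithm}

\begin{lemma}[limit of $\hat s$]\label{th:sim}
Let $\Pi$ be any prior, let $l_n$ be as in Lemma~\ref{th:dd}, and let $m_n$ grow slowly enough. For almost every library the following holds, whatever the joint distribution of $\x$ and $\y$.
\begin{itemize}
\item[(i)] For $\Pi^2$-almost every $(X,Y)$, if $\x$ and $\y$ come from any observations of $X$ and $Y$, then $\hat s(\x,\y)\to0$ a.s.
\item[(ii)] For $\Pi$-almost every $\rho$ with $\nu(\rho)>0$, if $\x$ and $\y$ come from any two encodings of $[\rho]$, then $\hat s(\x,\y)$ a.s.\ tends to a positive limit.
\end{itemize}
\end{lemma}
\begin{proof}
We first find the limit. Draw $\rho$ from $\Pi$ and $\x$ from $\rho$, independently of the library. By Lemma~\ref{th:dd}, for fixed $h$ and $m$,
$$
\min_{i,j\le m}\hat d(\phi_h\x,\phi_i\z_j)\to\min_{i,j\le m}\db(\phi_h\rho,\phi_i\zeta_j)\quad\text{a.s.}
$$
The right side decreases to $\nu(\phi_h\rho)$ as $m\to\infty$. By (\ref{eq:slow}) and Fubini's theorem, for almost every library and almost every $\rho$ we have $\hat\nu(\phi_h\x)\to\nu(\phi_h\rho)$ a.s.\ for all $h$.

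Now $\hat\nu$ is 1-Lipschitz in $\hat d$, however large $m_n$ is, and $\nu$ is 1-Lipschitz in $\db$. So for an observation $f$ of $X=[\rho]$, inequality (\ref{eq:orbit}) gives
$$
\limsup_n|\hat\nu(\x^f)-\nu(X_f)|\le2\E_\rho c(f,\phi_h)\quad\text{a.s., for every $h$.}
$$
By (\ref{eq:dense}), for almost every $X$ and {\em all} its observations $f$,
\begin{equation}\label{eq:nu}
\hat\nu(\x^f)\to\nu(X_f)\quad\text{a.s.}
\end{equation}
Let $\x,\y$ come from observations $\sigma,\tau$ of regular sources that satisfy (\ref{eq:nu}). A coded observation is again an observation, so each term of (\ref{eq:sim}) converges. By dominated convergence,
\begin{equation}\label{eq:lim}
\hat s(\x,\y)\to\sum_{i,j}w_iw_j\big(\nu(\phi_i\sigma)-\db(\phi_i\sigma,\phi_j\tau)\big)^+\quad\text{a.s.}
\end{equation}

(i) Draw $\rho$, $Y$ and the library independently, and fix $h$. Given $\rho$, the numbers
$$
\delta(\phi_h\rho,Y),\ \delta(\phi_h\rho,[\zeta_1]),\ \delta(\phi_h\rho,[\zeta_2]),\dots
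$$
are i.i.d. The first is strictly smaller than each of the next $m$ with probability at most $1/(m+1)$. Hence $\delta(\phi_h\rho,Y)\ge\nu(\phi_h\rho)$ for all $h$, with probability 1. Both sides are 1-Lipschitz functions of the process $\phi_h\rho$. By density,
\begin{equation}\label{eq:key}
\delta(\sigma',Y)\ge\nu(\sigma')\quad\text{for every observation $\sigma'$ of $X=[\rho]$.}
\end{equation}
Since $\phi_j\tau$ is an observation of $Y$, we get $\db(\phi_i\sigma,\phi_j\tau)\ge\nu(\phi_i\sigma)$. Every term in (\ref{eq:lim}) vanishes.

(ii) As $\sigma$ and $\tau$ encode $[\rho]$, there are $i,j$ such that $\phi_i\sigma$ and $\phi_j\tau$ are both within $\nu(\rho)/4$ of $\rho$. The corresponding bracket in (\ref{eq:lim}) is at least $\nu(\rho)/4$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\Pi$ be diffuse, and let $l_n$ and then $m_n$ be chosen to grow slowly enough. For almost every library, Algorithm~\ref{alg:1} is strongly consistent for $\Pi$, for all $N$ and $k$. It solves $O(N^2m_n^2+Nm_n^3)$ transport problems between sets of at most $n$ points, so its complexity is polynomial in $N$ and $n$.
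\end{theorem}
\begin{proof}
The set $\{\rho:\nu(\rho)=0\}$ is the $\db$-closure of the countable set $\{\phi_i\zeta_j\}$, so it is $\Pi$-null. By Lemma~\ref{th:sim}, for almost all tuples of sources and all encodings, similarities within target clusters have positive limits and all the others tend to 0. For large $n$ each of the former exceeds each of the latter. All $N-k$ merges then take place inside target clusters, and the output is $I$. The count of transport problems can be read off (\ref{eq:sim}), and $l_n,m_n\le\sqrt n$ for large $n$.
\end{proof}

For pairwise disjoint sources no library is needed. Replace $\nu$ by $\nu_0$, estimated from the empirical one-dimensional marginal, and use (\ref{eq:disj}) in place of (\ref{eq:key}). The algorithm is then strongly consistent at {\em every} tuple of pairwise disjoint regular sources. Part (iii) of the next statement shows that Theorem~\ref{th:main} goes well beyond this case.

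\begin{proposition}[examples]\label{th:ex}
\begin{itemize}
\item[(i)] If two independent draws from $\Pi$ are a.s.\ disjoint, then $\Pi$ is diffuse.
\item[(ii)] If the source has a measurably chosen eigenvalue $e^{2\pi i\alpha}$ whose distribution under $\Pi$ has no atoms, then $\Pi$ is diffuse.
\item[(iii)] There is a diffuse prior concentrated on finite-valued $K$-processes (processes with trivial tail) of entropy exactly one bit.
\end{itemize}
\end{proposition}
Part (i) applies to uniformly random rotations of tori. It also applies to uniformly random interval exchanges with an irreducible permutation, since almost all of these are ergodic and each ergodic system is disjoint from almost all of them \cite{Chaika}. In (ii) the rest of the source is arbitrary. Uncountably many non-isomorphic $K$-processes of equal entropy were first constructed in \cite{OS}. For (iii) we combine hierarchical words in the style of Feldman \cite{Feldman} with Meilijson's skew product \cite{Mei}.

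\begin{proof}
A prior is diffuse if almost every $\rho$ is the centre of an open $\db$-ball of measure 0. Indeed, the centres that lie in a separable set are covered by countably many of these balls. With (\ref{eq:disj}), this proves (i).

(ii) The source has as an observation the process $\sigma_\alpha$ given by $\cos2\pi(u+t\alpha)$, with $u$ uniform. The law of $\sigma_\alpha$ is diffuse by (i). If $\rho$ is in the closure of a countable set $\Sigma$, then all observations of $[\rho]$ are in the closure of $\{\phi_i\sigma:i\in\N,\sigma\in\Sigma\}$. This happens with probability 0.

(iii) It suffices to construct such processes $\rho_\theta$, measurable in $\theta\in\{0,1\}^\N$, with $\db(\rho_\theta,\rho_{\theta'})\ge0.44$ for $\theta\ne\theta'$, and to take $\theta$ uniform.

Write $\lcs(p,p')$ for the length of a longest common subsequence of two words, and $m$ for $|p|+|p'|$. Subwords are contiguous. Let $\epsilon_j=2^{-j}/100$ and $q_j=\lceil(2e/\epsilon_j)^2\rceil$ for $j\ge0$. For every large $K_j$ there are $2q_{j+1}$ distinct {\em patterns} in $\{1..q_j\}^{K_j}$ such that subwords of different patterns satisfy
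\begin{equation}\label{eq:pat}
\lcs(p,p')\le\epsilon_jm+\sqrt{K_j}.
\end{equation}
To see this, draw the patterns uniformly and put $s=\lceil\epsilon_jm+\sqrt{K_j}\rceil$. Two given subwords have $\lcs\ge s$ with probability at most $\binom ms^2q_j^{-s}\le4^{-s}\le4^{-\sqrt{K_j}}$. There are at most $4q_{j+1}^2K_j^4$ pairs of subwords.

We build sets $W_u$, $u\in\{0,1\}^j$, each of $q_j$ {\em level-$j$ words} of length $L_j$. Start with $W_\emptyset=\{1..q_0\}$ and $L_0=1$. Substituting the words of $W_u$ for the letters of the patterns gives $2q_{j+1}$ words of length $L_{j+1}=K_jL_j$. Divide them equally between $W_{u0}$ and $W_{u1}$. The sets of one level are disjoint. We claim that, if the $K_j$ are large, subwords of different level-$j$ words satisfy
\begin{equation}\label{eq:ind}
\lcs(p,p')\le\gamma_jm+\epsilon_jL_j,\qquad\gamma_j:=3\sum_{i<j}\epsilon_i\le0.06.
\end{equation}

This is clear for $j=0$. Assume it for $j$. Let $p,p'$ be subwords of two concatenations of level-$j$ words, which we call blocks. Together they meet $b\le m/L_j+4$ blocks. Let $\lambda$ be the $\lcs$ of the two sequences of blocks that they meet. Fix a longest common subsequence of $p$ and $p'$, and {\em link} two blocks if it matches a symbol of one with a symbol of the other. Links do not cross. So there are at most $b$ of them, and the symbols of different links span disjoint subwords.

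By (\ref{eq:ind}), links between different words carry at most $\gamma_jm+\epsilon_jL_jb$ matches. Among links between equal words take a maximal family in which no two share a block. It has at most $\lambda$ members, and every link between equal words touches one of its blocks. Therefore
\begin{equation}\label{eq:step}
\lcs(p,p')\le\gamma_jm+\epsilon_jL_jb+2\lambda L_j.
\end{equation}
For subwords of different level-$(j+1)$ words we have $\lambda\le\epsilon_jb+\sqrt{K_j}$. This is (\ref{eq:pat}) if both are built from the same $W_u$, and otherwise $\lambda=0$. So (\ref{eq:step}) is at most $\gamma_{j+1}m+(12\epsilon_j+2\sqrt{K_j})L_j$. For large $K_j$ this gives (\ref{eq:ind}) at level $j+1$.

Let $\Omega_\theta$ consist of the two-sided sequences that, for every $j$, are concatenations of words of $W_{\theta_1..\theta_j}$. It is a non-empty subshift of entropy at most $\inf_j(\log q_j)/L_j=0$. By von Neumann's selection theorem, choose an ergodic measure $\tau_\theta$ on it, measurably in $\theta$. Draw $x$ from $\tau_\theta$, and independent fair bits $\xi_t$. At time $t$ output the next unread symbol of $x$ if $\xi_t=1$, and output 0 otherwise. This defines a stationary law $\rho_\theta$ of entropy one bit.

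To check that its tail is trivial, put $S_t=\xi_1+\dots+\xi_t$. The outputs after time $t$ are determined by $y=T^{S_t}x$ and $\xi_{t+1},\xi_{t+2},\dots$, and $y$ is independent of $\xi$. Given these variables, a bounded product $g(\xi_1,\dots,\xi_r)v(x)$ with $r\le t$ has conditional expectation
$$
\E_\xi\big[g\cdot(Q^{t-r}v)(T^{-S_r}y)\big],\qquad Qv:=(v+v\circ T^{-1})/2.
$$
By the spectral theorem and ergodicity, $Q^tv\to\E v$ in $L^2$. So the conditional expectation tends to a constant. Such products span a dense subspace, and the tail is trivial.

Finally, let $\theta\ne\theta'$. Take a typical pair of paths of length $n$ from an optimal ergodic joining of $\rho_\theta$ and $\rho_{\theta'}$. Deleting zeros leaves words $p,p'$ with $m=n+o(n)$ and $\lcs(p,p')\ge(1/2-\db(\rho_\theta,\rho_{\theta'}))n-o(n)$. Apply (\ref{eq:step}) at a level $j$ where the prefixes of $\theta$ and $\theta'$ differ, so that $\lambda=0$. It gives $\lcs(p,p')\le0.06\,m+O(1)$. Hence $\db(\rho_\theta,\rho_{\theta'})\ge0.44$.
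\end{proof}

\noindent{\bf Arbitrary priors.} The two conditions that decide the general case are as follows.

\begin{definition}[isolating and separating priors]
A prior $\Pi$ is {\em isolating} if for almost every $\rho$ there is $\epsilon>0$ such that almost no source other than $[\rho]$ lies in $U_\epsilon(\rho)$. It is {\em separating} if there is a set $F$ of full measure such that, for almost every pair of distinct sources, no sequence from $F$ converges to both.
\end{definition}

Diffuse priors are isolating. Indeed, if every $U_\epsilon(\rho)$ has positive measure then $\nu(\rho)=0$ for almost every library. The first condition yields a similarity, and the second a dissimilarity.

\begin{lemma}[two statistics]\label{th:two}
\begin{itemize}
\item[(i)] If $\Pi$ is isolating, there is a statistic $S(\x,\y)$ that a.s.\ has a positive limit when $\x,\y$ encode the same source, and tends to 0 when they encode distinct sources.
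\item[(ii)] If $\Pi$ is separating, there is a statistic $D(\x,\y)$ that a.s.\ tends to 0 when $\x,\y$ encode the same source, and has a positive limit when they encode distinct sources.
\end{itemize}
These statements hold for almost all sources and pairs of sources, all encodings, and any joint distribution of the samples.
\end{lemma}
\begin{proof}
Take $l_n$ from Lemma~\ref{th:dd}, so that all sources may be assumed regular.

(i) For a process $\sigma$ and $\epsilon\le1$ let
\begin{equation}\label{eq:a}
a_{\sigma,\epsilon}(\x)=\sum_iw_i\big(\epsilon-\hat d(\phi_i\x,\sigma)\big)^+.
\end{equation}
If $\x$ comes from an encoding $\rho$ of $X$, this tends to $\sum_iw_i(\epsilon-\db(\phi_i\rho,\sigma))^+$. The limit is positive exactly when $X\in U_\epsilon(\sigma)$.

List the atoms as $[\sigma_1],[\sigma_2],\dots$. Choose $\epsilon_j\le1$ so that $U_{\epsilon_j}(\sigma_j)$ contains almost no other source. Fix $m_n$ and a library as in Lemma~\ref{th:sim}, and put
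$$
S(\x,\y)=\hat s(\x,\y)+\sum_jw_j\,a_{\sigma_j,\epsilon_j}(\x)\,a_{\sigma_j,\epsilon_j}(\y).
$$
For almost all pairs of distinct sources both parts tend to 0. For two encodings of an atom the second part has a positive limit. For almost every other $\rho$, some $U_\epsilon(\rho)$ is null, so $\nu(\rho)\ge\epsilon$ for almost every library. By Fubini's theorem the library can be chosen so that $\nu(\rho)>0$ for almost all these $\rho$, and Lemma~\ref{th:sim}(ii) applies.

(ii) We may take $F$ to be a Borel set of processes. Let
$$
G(\sigma,\sigma')=\inf_{\zeta\in F}\big(\delta(\sigma,[\zeta])+\delta(\sigma',[\zeta])\big).
$$
The sets $\{G<t\}$ are analytic, and $G>0$ for almost all non-isomorphic pairs. Choose weakly compact sets $C_m\subset\{G\ge1/m\}$ whose union contains almost all such pairs. Put
$$
D(\x,\y)=\sum_{m,i,j}w_mw_iw_j\Big(\frac1m-\inf_{(\sigma,\sigma')\in C_m}\big(\hat d(\phi_i\x,\sigma)+\hat d(\phi_j\y,\sigma')\big)\Big)^+.
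$$
Let $\x,\y$ come from encodings $\tau,\tau'$. We claim that each infimum tends to
\begin{equation}\label{eq:inf}
\inf_{(\sigma,\sigma')\in C_m}\big(\db(\phi_i\tau,\sigma)+\db(\phi_j\tau',\sigma')\big).
\end{equation}
By regularity, $\hat d(\phi_i\x,\sigma)-\db_{l_n}(\phi_i\tau,\sigma)\to0$ uniformly in $\sigma$, and likewise for $\y$. The upper bound then follows from $\db_l\le\db$. For the lower bound, take a subsequence along which near-minimizers converge, say $(\sigma_n,\sigma_n')\to(\sigma,\sigma')\in C_m$. For fixed $l$, superadditivity gives
$$
\db_{l_n}(\phi_i\tau,\sigma_n)\ge(1-l/l_n)\,\db_l(\phi_i\tau,\sigma_n)\to\db_l(\phi_i\tau,\sigma),
$$
and the same holds for the second term. Letting $l\to\infty$ proves the claim.

If $\tau,\tau'$ both encode $[\zeta]$ with $\zeta\in F$, then (\ref{eq:inf}) is at least $\inf_{C_m}G\ge1/m$, so $D\to0$. If they encode $[\sigma]$ and $[\sigma']$ with $(\sigma,\sigma')\in C_m$, then by (\ref{eq:dense}) the value (\ref{eq:inf}) is below $1/m$ for some $i,j$. The limit of $D$ is then positive.
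\end{proof}

The lower bounds rest on the fact that an algorithm which copes with all encodings of some sources must give the same answer for nearby sources.

\begin{lemma}[continuity]\label{th:cont}
Let $X^1,\dots,X^N$ be sources, not necessarily distinct. Suppose that for all their encodings an algorithm outputs $I$ on independent samples with probability tending to 1. Let $Y^i_t\to X^i$ for each $i$. Then for all large $t$ there are encodings of $Y^1_t,\dots,Y^N_t$ for which the algorithm outputs $I$ on independent samples with probability at least $3/4$, for all large $n$.
\end{lemma}
\begin{proof}
The $\N$-valued observations of a source form a complete space in the metric $\mu(f\ne g)$. The encodings form a $G_\delta$ subset. Indeed, being an encoding means that each of countably many sets can be approximated to within each $1/j$ using finitely many of the $f\circ T^t$, and each of these conditions is open.

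The encodings are also dense. By Rokhlin's theorem \cite{Rok} there is an $\N$-valued encoding $f$. Given $g$, truncate it at a large level $M$ and take a set $E$ of small positive measure. For $\omega\in E$, replace $g(\omega)$ by an integer above $M$ that identifies the word $f(\omega),\dots,f(T^{r-1}\omega)$, where $r$ is the return time to $E$. The resulting observation determines $f$ along the whole orbit.

For a tuple of $\N$-valued observations of $X^1,\dots,X^N$, let $p_n$ be the probability of the output $I$. It is a continuous function of the tuple. The closed sets $\{p_n\ge3/4\text{ for all }n\ge n_0\}$, $n_0\in\N$, cover the dense $G_\delta$ of tuples of encodings. By Baire's theorem one of them has an interior point. So there are $n_0$, $\eta>0$ and finite-valued $f^1,\dots,f^N$ such that
\begin{equation}\label{eq:ball}
p_n(g^1,\dots,g^N)\ge3/4\quad\text{whenever $n\ge n_0$ and all $\mu(g^i\ne f^i)<\eta$.}
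\end{equation}

We extend this to arbitrary $\N$-valued processes $\sigma^i$ with $\db(\sigma^i,X^i_{f^i})<\eta$. Fix $n\ge n_0$ and drop the index $i$. By the strong Rokhlin lemma (see \cite{GH}), for each $L$ there is a tower $B,TB,\dots,T^{L-1}B$ of measure at least $1-1/L$ such that the word $(f,\dots,f\circ T^{L-1})$ has the same law on $B$ as on the whole space. Since $\mu$ is non-atomic, we can define on $B$ a second word $(v_0,\dots,v_{L-1})$ so that the two words are distributed as the $L$-blocks of an optimal joining of $X_f$ and $\sigma$.

Set $g(T^s\omega)=v_s(\omega)$ for $\omega\in B$ and $0\le s<L$, and $g=f$ off the tower. Then $\mu(g\ne f)<\eta$. The $n$-block law of $X_g$ is within $n/L$ of that of $\sigma$ in total variation. Letting $L\to\infty$ in (\ref{eq:ball}) shows that the output is $I$ with probability at least $3/4$ under $\sigma^1\times\dots\times\sigma^N$.

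For large $t$, the source $Y^i_t$ has an observation within $\eta/4$ of $X^i_{f^i}$. Rounding it to the nearest element of $\N$ at most doubles this distance. By density, a further small change turns it into an encoding $\sigma^i$ within $\eta$ of $X^i_{f^i}$.
\end{proof}

Consequently, if an algorithm is weakly consistent along a convergent sequence of configurations and at its limit, then the targets along the sequence eventually equal the target at the limit.

\begin{theorem}[known $k$]\label{th:known}
For every prior $\Pi$ the following are equivalent.
\begin{itemize}
\item[(a)] For all $N$ and $k$ there is an algorithm that is strongly consistent for $\Pi$.
\item[(b)] For $(N,k)=(3,2)$ and for $(N,k)=(4,3)$ there are algorithms that are weakly consistent for $\Pi$.
\item[(c)] $\Pi$ is isolating or separating.
\end{itemize}
\end{theorem}
\begin{proof}
Under (c), run Algorithm~\ref{alg:1} with $S$ or $-D$ from Lemma~\ref{th:two} in place of $\hat s$. This gives (a) as in Theorem~\ref{th:main}, and (a) implies (b).

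Assume (b), and suppose that $\Pi$ is neither isolating nor separating. Let $\mathcal D_2$ and $\mathcal D_3$ be the sets of pairs and triples of distinct sources at which the two algorithms are weakly consistent.

Call $X=[\rho]$ {\em crowded} if, for every $\epsilon$, the set $U_\epsilon(\rho)$ keeps positive measure after the removal of any finite number of sources. This does not depend on the encoding $\rho$. Suppose that $X$ violates the condition in the definition of an isolating prior, but is not crowded. Then for all small $\epsilon$ the positive mass of $U_\epsilon(\rho)\setminus\{X\}$ is carried by one finite set of atoms. Some atom $A\ne X$ thus lies in every $U_\epsilon(\rho)$. In other words,
\begin{equation}\label{eq:atom}
\text{the constant sequence $A$ converges to $X$, for some atom $A\ne X$.}
\end{equation}
In that case $(A,X,A)\to(X,X,A)$, and $(X,A)\notin\mathcal D_2$ by Lemma~\ref{th:cont}. There are countably many atoms, and for each of them almost every $X\ne A$ has $(X,A)\in\mathcal D_2$. So (\ref{eq:atom}) holds only on a null set, and the set of crowded sources is not null.

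Let $F$ be the set of $Z$ such that $(Z,W)\in\mathcal D_2$ for almost all $W\ne Z$, and $(Z,W,W')\in\mathcal D_3$ for almost all $(W,W')$ for which the three are distinct. It has full measure. Since $\Pi$ is not separating, there are a pair $(Y,Y')\in\mathcal D_2$ and a sequence $Z_t\in F$ converging to both $Y$ and $Y'$. The set of such pairs is not null, so we may also require that $(X,Y,Y')\in\mathcal D_3$ for almost all $X\notin\{Y,Y'\}$.

If one of the two is crowded, say $Y$, choose $W_t\to Y$ with $(Z_t,W_t)\in\mathcal D_2$. Then
$$
(W_t,Z_t,Z_t)\to(Y,Y,Y').
$$
If neither is crowded, choose a crowded $X$ with $(X,Y,Y')\in\mathcal D_3$. Then choose $W_t,W'_t\to X$ with $(Z_t,W_t,W'_t)\in\mathcal D_3$. Now
$$
(W_t,W'_t,Z_t,Z_t)\to(X,X,Y,Y').
$$
In each case both sides have the same number of clusters but different targets. This contradicts Lemma~\ref{th:cont}.
\end{proof}

Lemma~\ref{th:cont} also shows why Algorithm~\ref{alg:1} needs information about the population: no fixed algorithm is consistent for all diffuse priors. Write $R_{\alpha,\beta,\dots}$ for the rotation of a torus by the given angles. Suppose that an algorithm for $(N,k)=(3,2)$ is weakly consistent at $(R_\alpha,R_\beta)$, with $1,\alpha,\beta$ rationally independent. The constant sequence $(R_{\alpha,\beta,\gamma'},R_{\alpha,\beta,\gamma},R_{\alpha,\beta,\gamma})$ converges to $(R_\alpha,R_\alpha,R_\beta)$. So the algorithm fails for the diffuse prior $R_{\alpha,\beta,\gamma}$ with $\gamma$ uniform.

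\subsection{Unknown number of clusters}
When $k$ is given, an algorithm that wrongly splits a cluster must also wrongly merge samples from two clusters, so it is enough to prevent one kind of error. We now ask for a single algorithm that is consistent for every $k\le N$. Both kinds of error have to be prevented separately.

{\bf Algorithm~2} computes both statistics of Lemma~\ref{th:two}. It joins $i<j$ by an edge if $S(\x_i,\x_j)>D(\x_i,\x_j)$, and outputs the connected components. Each statistic serves as the threshold for the other, so the speed at which they converge plays no role.

\begin{theorem}[unknown $k$]\label{th:unknown}
For every prior $\Pi$ the following are equivalent.
\begin{itemize}
\item[(a)] For every $N$ there is an algorithm that is strongly consistent for $\Pi$ for all $k\le N$.
\item[(b)] For $N=2$ there is an algorithm that is weakly consistent for $\Pi$ for both $k=1$ and $k=2$.
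\item[(c)] $\Pi$ is isolating and separating.
\end{itemize}
\end{theorem}
\begin{proof}
Under (c), Algorithm~2 is strongly consistent by Lemma~\ref{th:two}, and (a) implies (b).

Assume (b). Let $F$ be the set of sources, and $\mathcal D_2$ the set of pairs of distinct sources, at which the algorithm is weakly consistent. By Lemma~\ref{th:cont}, no sequence $(Z_t,Z_t)$ with $Z_t\in F$ converges to a pair in $\mathcal D_2$. So $\Pi$ is separating.

Every atom $A$ lies in $F$, and under (\ref{eq:atom}) we have $(A,A)\to(X,A)$. Hence (\ref{eq:atom}) holds only on a null set. If some $X\in F$ were crowded, then $(X,X)$ would be a limit of pairs from $\mathcal D_2$, contrary to Lemma~\ref{th:cont}. Thus almost every source neither is crowded nor satisfies (\ref{eq:atom}). As shown in the previous proof, this means that $\Pi$ is isolating.
\end{proof}

We finish by showing that all four combinations of the two conditions occur.

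{\em Both conditions.} A prior on countably many pairwise disjoint sources is isolating and separating, by (\ref{eq:disj}).

{\em Isolating only.} Let $\Pi_1$ choose, with equal probabilities, a uniformly random rotation of the circle or of the 2-torus. It is diffuse. It is not separating, since the constant sequence $R_{\alpha,\beta}$ converges to both $R_\alpha$ and $R_\beta$, and lies in any given set of full measure for almost all $(\alpha,\beta)$. So the knowledge of $k$ cannot be dropped from Theorem~\ref{th:main}.

{\em Separating only.} Take numbers $\alpha_{j,0},\alpha_{j,1}$, $j\in\N$, which together with 1 are rationally independent. Let $X_\theta$ be the rotation of the infinite torus by $(\alpha_{j,\theta_j})_j$, and let $\Pi_2$ be its law for uniform $\theta\in\{0,1\}^\N$. Then $X_{\theta^t}\to X_\theta$ if and only if $\theta^t\to\theta$. Indeed, every observation is close to a function of finitely many coordinates, while a mismatch at $j$ makes $X_{\theta^t}$ disjoint from the $j$th coordinate of $X_\theta$. So $\Pi_2$ is separating and not isolating.

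{\em Neither.} The prior $(\Pi_1+\Pi_2)/2$ inherits both failures, so clustering with known $k$ is impossible for it. Yet its three-sample problem, $(N,k)=(3,2)$, can be solved. By (\ref{eq:nu}), the limit of $\hat\nu(\x)$ is positive for almost all sources from $\Pi_1$ and zero for almost all sources from $\Pi_2$. The sum of the statistics (\ref{eq:a}) for encodings $\sigma$ of $R_{\alpha_{1,0}}$ and $R_{\alpha_{1,1}}$, with $\epsilon=\nu_0(\sigma)$, behaves in the opposite way. Comparing the two identifies the component behind each sample. If both components occur, this is the target; otherwise use the algorithm for the one that occurs. The four-sample case in Theorem~\ref{th:known}(b) therefore cannot be omitted.

\section{Conclusion}
Ergodic sources can often be compared across unknown encodings even though their invariants cannot be estimated. For every diffuse population it suffices to know the number of clusters and to have unlabelled recordings of other members. For a general population, whenever consistent clustering with known $k$ is possible at all, single linkage with a pairwise statistic achieves it.

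The criterion also marks the limits of this much invariance. Of any two Bernoulli shifts one is a factor of the other, so no prior spread over several of them is isolating or separating. Real-valued encodings hide even the entropy. If only finite-valued encodings are allowed, Theorem~\ref{th:main} applies unchanged, but an exact criterion must also take entropy into account. We have not treated that variant.

All the results are asymptotic, and the admissible growth of $l_n$ and $m_n$ depends on the prior. It would be useful to find explicit choices for concrete populations, such as interval exchanges. Another open direction is to let each encoding distort time as well. This would replace isomorphism by Kakutani equivalence, and $\db$ by an edit distance.

\end{document}
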